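# Short Proofs for the Lyapunov Redesign of Discrete-Time Predictor Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the theorem of Karafyllis and Krstic on linear single-input discrete-time systems with a constant input delay and one bounded multiplicative uncertainty. The theorem states that, if three explicit inequalities hold, then a certain continuous feedback law, homogeneous of degree 1, achieves robust global exponential stability. The coefficients in the theorem are read off from the inner products of three vectors, and stability follows by completing one square. No optimization problem has to be solved. Their general result on minimax feedback laws, for continuous nonlinear systems with a compact uncertainty set, also receives a short proof that needs no set-valued analysis.

## 1. Introduction

Prediction is a classical way of compensating input delays in continuous time (see [1,6]). For linear discrete-time systems, the robustness of predictor-based controllers is examined in [3,7,8]. Karafyllis and Krstic [4] considered uncertain systems $x(t+1)=F(d(t),x(t),u(t-r))$, where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $d\in D$ and $r\ge1$ is an integer. If the last $r$ inputs are stored in the state $z=(x,y_1,\dots,y_r)$, the next state is

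$$z^+=(F(d,x,y_1),y_2,\dots,y_r,u). \tag{1.1}$$

They constructed a Lyapunov function $\bar V$ for a nominal system by backstepping, and then redesigned the feedback by solving

$$\min_{u\in\mathbb R^m}\ \max_{d\in D}\ \bar V(z^+). \tag{1.2}$$

Theorem 3.1 of [4] concerns the existence and regularity of the minimizers when $D$ is compact. The main result, Theorem 3.2 of [4], treats the single-input case $F(d,x,u)=Ax+Bu+dGx$, $|d|\le a$. It gives an explicit feedback law and three inequalities under which this law is robustly exponentially stabilizing.

The purpose of this note is to prove both theorems in full by simpler means. The function $\bar V$ is that of [4]. The arguments differ from those of [4] in three respects:

1) The proof of the main result in [4] rests on a long expansion of $\bar V(z^+)$, whose verification is left to the reader. Here $\bar V$ is a squared Euclidean norm and $z^+=w+ue+dg$ for three vectors $w,e,g$. The coefficients of the expansion come from a small table.

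2) In [4], the expansion is maximized over $d$, and the resulting nonsmooth function is minimized over $u$. Both steps disappear. One identity writes $\bar V(z^+)-\sigma\bar V(z)$, where $\sigma<1$ is the contraction factor, as a sum of terms that are non-positive in closed loop. Continuity of the feedback, asserted in [4], follows along the way.

3) The proof of the general result in [4] uses comparison functions, continuity of the optimal value, measurability and upper semicontinuity of a set-valued map, and a selection theorem. We use only that the graph of the minimizers is closed and locally bounded, and we write down a measurable feedback directly.

The two proofs are independent, and neither uses a result of [4]:

- Section 2 treats the general minimax problem (Theorem 2.1).
- Section 3 proves the main result (Theorem 3.1) and applies it to a scalar system (Example 3.4).

Several ingredients have earlier sources. The closed graph argument is the usual one behind Berge's maximum theorem [2]. Selection by a least preimage in the half-line is a device used by McShane and Warfield [9]. A minimax control is expressed through a saturated parameter, as in Section 3, in Lemma 6 of Rantzer [10], where it is derived from the minimax theorem for a different problem. Our comparisons and numbering refer to the arXiv version of [4], which contains the only proofs of the two theorems that we have seen. Discrete-time systems are also treated in Chapter 8 of [5], which we have not consulted.

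*Notation.*

* A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $|x|_P^2=x'Px$. Empty sums are zero.
* $K_\infty$ is the class of continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$.
* $Z=\mathbb R^n\times\mathbb R^{rm}$ is the state space of (1.1).

## 2. The General Minimax Problem

Let the nominal dynamics $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and the nominal feedback $k:\mathbb R^n\to\mathbb R^m$ be continuous. Let $V:\mathbb R^n\to[0,\infty)$ be continuous and radially unbounded, and let $c>0$ and $\alpha_1,\dots,\alpha_r\in K_\infty$. For $z\in Z$, define the predicted states and the deviations from the nominal feedback by

$$\xi_0=x,\qquad \xi_i=f(\xi_{i-1},y_i),\qquad \varepsilon_i=y_i-k(\xi_{i-1}),\qquad i=1,\dots,r. \tag{2.1}$$

The Lyapunov function of [4] is

$$\bar V(z)=\sum_{i=0}^r c^iV(\xi_i)+\sum_{i=1}^r c^i\alpha_i(|\varepsilon_i|). \tag{2.2}$$

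We call $K:Z\to\mathbb R^m$ a *minimax feedback* if $u=K(z)$ solves (1.2) for every $z\in Z$.

We need one classical fact: every cube in $\mathbb R^m$ is a continuous image of $[0,1]$ (Peano's curve, see [11]). Joining such curves for the cubes $[-j,j]^m$, $j=1,2,\dots$, by line segments gives a continuous surjection $\gamma:[0,\infty)\to\mathbb R^m$.

**Theorem 2.1 (Theorem 3.1 of [4]):** *Let $D\subset\mathbb R^l$ be non-empty and compact, and let $F:D\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be continuous. Then:*

**(i)** *problem (1.2) has a solution for every $z\in Z$;*

**(ii)** *every minimax feedback is locally bounded, and is continuous at each point where (1.2) has a unique solution;*

**(iii)** *there is a Borel measurable minimax feedback.*

**Proof:** Put $\Psi(z,u)=\max_{d\in D}\bar V(z^+)$. This function is continuous, because $D$ is compact and $\bar V(z^+)$ is uniformly continuous in $(d,z,u)$ on compact sets. A bound on (2.2) bounds all $\xi_i$ and $\varepsilon_i$, and hence all $y_i=\varepsilon_i+k(\xi_{i-1})$. Since $u$ is the last component of $z^+$, a bound on $\Psi(z,u)$ therefore gives a bound on $u$ that is independent of $z$. In particular, $\Psi(z,\cdot)$ attains its minimum, which is (i).

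The set

$$\Gamma=\bigcap_{v\in\mathbb R^m}\{(z,u):\Psi(z,u)\le\Psi(z,v)\}$$

of optimal pairs is closed. Taking $v=0$ shows that, on $\Gamma$, $u$ stays bounded when $z$ does. So every minimax feedback $K$ is locally bounded. If $z_j\to z$, then every cluster point of the bounded sequence $K(z_j)$ solves (1.2) at $z$, since $\Gamma$ is closed. If that solution is unique, then $K(z_j)\to K(z)$. This is (ii).

Let $\tau(z)$ be the least element of the non-empty closed set $\{s\ge0:(z,\gamma(s))\in\Gamma\}$. For $T\ge0$, the set $\{z:\tau(z)\le T\}$ is the projection of the closed set $\{(z,s)\in Z\times[0,T]:(z,\gamma(s))\in\Gamma\}$ along a compact factor, so it is closed. Hence $\tau$ is Borel measurable, and $K=\gamma\circ\tau$ satisfies (iii). ◁

## 3. Linear Single-Input Systems

We now take $m=1$ and consider the system

$$z^+=(Ax+By_1+dGx,\ y_2,\dots,y_r,\ u),\qquad |d|\le a, \tag{3.1}$$

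where $A,G\in\mathbb R^{n\times n}$, $B\in\mathbb R^n$ and $a\ge0$. Fix a vector $k\in\mathbb R^n$, a symmetric positive definite matrix $P\in\mathbb R^{n\times n}$, and constants $c>0$, $\varphi>0$, $\sigma\in[0,1)$. With the convention $y_{r+1}=0$, the linear version of (2.1) is

$$\xi_0=x,\qquad \xi_i=A\xi_{i-1}+By_i,\qquad \varepsilon_i=y_i-k'\xi_{i-1},\qquad i=1,\dots,r+1. \tag{3.2}$$

Write $M=A'PA+\varphi kk'$, $N=B'PA-\varphi k'$ and

$$S=\sum_{i=1}^r c^{i-1}|\xi_i|_P^2+\varphi\sum_{i=2}^r c^{i-1}\varepsilon_i^2 .$$

The theorem involves the following constant $p>0$ and functions $L,b,\kappa,C$ of $z$:

$$p=c^r(B'PB+\varphi),\qquad L=c^rNA^{r-1}Gx,\qquad b=c^rN\xi_r, \tag{3.3}$$

$$\kappa=\xi_1'PGx+\sum_{i=1}^r c^i(\xi_i'M+y_{i+1}N)A^{i-1}Gx, \tag{3.4}$$

$$\begin{aligned}C={}&a^2\Big[\sum_{i=0}^r c^i|A^iGx|_P^2+\varphi\sum_{i=1}^r c^i(k'A^{i-1}Gx)^2\Big]\\&+(1-\sigma c)S+c^r\xi_r'M\xi_r-\sigma\big(|x|_P^2+c\varphi\varepsilon_1^2\big).\end{aligned} \tag{3.5}$$

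**Theorem 3.1 (Theorem 3.2 of [4]):** *Define $K,H:Z\to\mathbb R$ by*

| Region | Condition | $K$ | $H$ |
|---|---|---|---|
| I | $\lvert p\kappa-bL\rvert<aL^2$ | $-\kappa/L$ | $C+p(\kappa/L)^2-2b\kappa/L$ |
| II | $p\kappa-bL\ge aL^2$ | $-(b+aL)/p$ | $C+2a\kappa-(b+aL)^2/p$ |
| III | $p\kappa-bL\le -aL^2$ | $-(b-aL)/p$ | $C-2a\kappa-(b-aL)^2/p$ |

*Then $K$ is continuous and homogeneous of degree 1. If $H\le0$ on $Z$, then the origin is robustly globally exponentially stable for (3.1) with $u=K(z)$. More precisely, there is a constant $R\ge1$ such that*

$$|z(t)|\le R\,\sigma^{t/2}|z(0)|,\qquad t=1,2,\dots, \tag{3.6}$$

*for every initial state and every sequence $d(t)\in[-a,a]$.*

**Remark 3.2:** Since $\xi_i=A^ix+\sum_{j=1}^iA^{i-j}By_j$, the quantities $p,L,\kappa,b,C$ are those of (3.12)–(3.16) in [4]. The feedback $K$ is (3.17) there, and the hypothesis $H\le0$ consists of the inequalities (3.18)–(3.20). The further assumptions of [4], namely $r\ge2$, $c>1$ and a Lyapunov inequality for $A+Bk'$, will not be needed. Where regions II and III overlap, $aL=a\kappa=0$, so the two rows agree.

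**Proof:** *Step 1: The coefficients are inner products.* The maps $\xi_i,\varepsilon_i$ are linear in $z$. The symmetric bilinear form

$$\langle z,\tilde z\rangle=\sum_{i=0}^r c^i\xi_i(z)'P\xi_i(\tilde z)+\varphi\sum_{i=1}^r c^i\varepsilon_i(z)\varepsilon_i(\tilde z)$$

is positive definite, because $x=\xi_0$ and $y_i=\varepsilon_i+k'\xi_{i-1}$. Let $\|\cdot\|$ be its norm. Fix $z$ and write $z^+=w+ue+dg$, with $w,e,g$ as below. The other two columns follow from the recursion (3.2).

| Vector $v$ | $\xi_i(v)$, $0\le i\le r$ | $\varepsilon_i(v)$, $1\le i\le r$ |
|---|---|---|
| $w=(\xi_1,y_2,\dots,y_r,0)$ | $\xi_{i+1}$ | $\varepsilon_{i+1}$ |
| $e=(0,\dots,0,1)$ | $B$ if $i=r$, otherwise $0$ | $1$ if $i=r$, otherwise $0$ |
| $g=(Gx,0,\dots,0)$ | $A^iGx$ | $-k'A^{i-1}Gx$ |

By (3.2), we have $\xi_{r+1}=A\xi_r$, $\varepsilon_{r+1}=-k'\xi_r$ and $\xi_{i+1}'PA-\varphi\varepsilon_{i+1}k'=\xi_i'M+y_{i+1}N$. Pairing the rows therefore gives

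$$\langle e,e\rangle=p,\qquad\langle e,g\rangle=L,\qquad\langle e,w\rangle=b,\qquad\langle w,g\rangle=\kappa .$$

Likewise, the bracket in (3.5) is $\|g\|^2$, while $\|w\|^2=S+c^r\xi_r'M\xi_r$ and $\|z\|^2=cS+|x|_P^2+c\varphi\varepsilon_1^2$. Thus $C=a^2\|g\|^2+\|w\|^2-\sigma\|z\|^2$, and

$$\|z^+\|^2-\sigma\|z\|^2=C+pu^2+2bu+2d(\kappa+Lu)-(a^2-d^2)\|g\|^2. \tag{3.7}$$

*Step 2: Completing the square.* Let $\delta\in[-a,a]$ equal $(p\kappa-bL)/L^2$, $a$ and $-a$ in regions I, II and III respectively, with either choice on the overlap. Then, in every region,

$$pK=-(b+\delta L),\qquad H=C+2\delta\kappa-pK^2. \tag{3.8}$$

In II and III these are the definitions. In I, we have $b+\delta L=p\kappa/L=-pK$. Hence $\delta\kappa=-\delta LK=(pK+b)K$, which gives the second equality. Using (3.8) to eliminate $b$ and $C$ from (3.7), we obtain

$$\boxed{\ \|z^+\|^2-\sigma\|z\|^2=H+p(u-K)^2+2(d-\delta)(\kappa+Lu)-(a^2-d^2)\|g\|^2.\ } \tag{3.9}$$

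Take $u=K$ and $|d|\le a$. The number $p(\kappa+LK)=p\kappa-bL-\delta L^2$ vanishes in I. It is non-negative in II, where $d\le\delta$, and non-positive in III, where $d\ge\delta$. So $(d-\delta)(\kappa+LK)\le0$.

If $H\le0$, no term on the right of (3.9) is positive, and $\|z^+\|^2\le\sigma\|z\|^2$. Iterating and using the equivalence of norms on $Z$ gives (3.6).

Finally, $b$ and $L$ are linear in $z$ and $\kappa$ is a quadratic form, so the regions are cones and $K$ is homogeneous of degree 1. Where $L\ne0$, $\delta$ is $(p\kappa-bL)/L^2$ saturated at $\pm a$, which is continuous. Together with $|\delta L|\le a|L|$, this shows that $\delta L$ is continuous on all of $Z$. By (3.8), so is $K$. ◁

**Remark 3.3:** The proof did not use the optimality of $K$, but (3.9) yields this too, whatever the sign of $H$. Given $u$, choose $d=a$ if $\kappa+Lu\ge0$ and $d=-a$ otherwise. This shows that

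$$\max_{|d|\le a}\|z^+\|^2\ \ge\ \sigma\|z\|^2+H+p(u-K)^2,$$

and Step 2 gives equality for $u=K$. Hence $K(z)$ is the unique solution of (1.2) for $\bar V=\|\cdot\|^2$. Moreover, $H(z)\le0$ if and only if some input achieves $\|z^+\|^2\le\sigma\|z\|^2$ for all $|d|\le a$.

The hypothesis of Theorem 3.1 can therefore be checked with any convenient input, as in the next example.

**Example 3.4:** Consider the system $x(t+1)=(1+d(t))x(t)+u(t-1)$, $|d(t)|\le a$, from Example 3.4 of [4], with $0<a<(\sqrt5-1)/2\approx0.618$. Here $n=r=1$ and $A=B=G=1$. Take $P=1$, $k=-1$, $\sigma=a+a^2<1$, and choose $c,\varphi$ with $q:=c(1+\varphi)=1/a$. With $s=x+y_1$, we have $\|z\|^2=x^2+s^2/a$. The input $u=-(1+a)s$ gives

$$\|z^+\|^2=(s+dx)^2+a^{-1}(dx-as)^2=(1+a)s^2+(1+a^{-1})d^2x^2\le\sigma\|z\|^2 .$$

By Remark 3.3, $H\le0$, so Theorem 3.1 applies throughout this range of $a$. The smaller value $a=0.535$ in [4] was found numerically from an expansion with mixed term $2dx(2s+u)$. By (3.7), that term should be $2dx((1+q)s+qu)$. ◁

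## 4. Concluding Remarks

Both redesign theorems of [4] were proved under assumptions no stronger than the original ones. For continuous systems with a compact uncertainty set, the properties of minimax feedback laws follow from one closed set of optimal pairs (Theorem 2.1). For linear single-input systems with one interval uncertainty, the identity (3.9) gives robust exponential stability under the three inequalities of [4] (Theorem 3.1). The same identity shows that the feedback is the minimax one, and that these inequalities are necessary for the chosen Lyapunov function to contract by the factor $\sigma$ (Remark 3.3). The question, raised in [4], of how best to choose that function in general is not addressed here.
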